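# A Sharp Summability Analysis of the Inner Errors of Preconditioned ADMM in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the errors that the preconditioned alternating direction method of multipliers (ADMM) of Bredies and Sun commits in its subproblems. Their theory dispenses with the Eckstein–Bertsekas condition that these errors be summable, but does not decide whether the condition is ever violated. For finite-dimensional convex problems with a saddle point and strongly convex subproblems, the errors of the first $K$ iterations add up to $o(\sqrt K)$. We show that this is optimal. For every positive null sequence $(\eta_K)$ there is a single problem on $\mathbf R\times\mathbf R^2$ such that, for every step-size and every feasible inexact preconditioner of its linear subproblem, the sum exceeds $\eta_K\sqrt K$ infinitely often on a nonempty open set of initial values.

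We then prove that no such example is semialgebraic. For semialgebraic problems of the above class, the errors and the last-iterate KKT residuals are $O(k^{-1-\beta})$, where $\beta>0$ and the constant depend on the problem, the parameters and the initial value. No exponent larger than $1$ holds throughout the class. The proof shows that every averaged semialgebraic map with a fixed point has orbits of finite length. The results are applied to isotropic total variation denoising.

**Keywords** Preconditioned ADMM · Summable errors · Lower bounds · Finite length · Semialgebraic monotone operators

**Mathematics Subject Classification** 65K10 · 90C25 · 47H09 · 14P10

## 1 Introduction

The alternating direction method of multipliers reduces a constrained convex problem to a sequence of simpler subproblems. In large-scale applications these are solved only approximately. The classical justification, due to Eckstein and Bertsekas [2], requires the distances to the exact solutions of the subproblems to be summable. Bredies and Sun [1] showed that a linear subproblem can instead be treated by a fixed number of sweeps of a suitable symmetric splitting method, with no monitoring of the error. Fixed inner budgets for primal-dual methods are also studied in [3].

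In this paper, we ask how large the unmonitored errors are. They are bounded by the steps of the outer iteration, which tend to zero by [1, Lemma 3.3], and in finite dimensions the iterates converge [1, Corollary 3.9]. If these statements could be improved to summability of the steps, preconditioned ADMM would satisfy the condition of [2] automatically. It would also have a last-iterate residual of order $o(1/k)$, as is known for accelerated variants [14].

Our contribution is to determine how far such an improvement can go. For general convex problems, the accumulated error $o(\sqrt K)$ cannot be replaced by any prescribed smaller order, even on one fixed problem with a scalar linear subproblem (Theorem 3.4). The framework of [1] thus covers iterations that [2] does not. For semialgebraic problems, which include semidefinite programs and the total variation models of [1], the steps are $O(k^{-1-\beta})$ with an instance-dependent $\beta>0$ (Corollary 4.3). The exponent $1$ is optimal for this class (Proposition 4.4). Throughout, we assume finite dimensions, a saddle point and strongly convex subproblems.

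Let us relate these results to earlier work. The general bounds $O(k^{-1/2})$ and $o(k^{-1/2})$ for the steps of ADMM appear in [4] and [5]. Known lower bounds use the spiral that the Douglas–Rachford method performs for two lines at a small angle [6]. Either the angle depends on the number of iterations, as in the planar proximal point example of [7], or infinitely many angles are placed in orthogonal planes of an infinite-dimensional space [5]. A recent negative result for ergodic residual bounds is [8]. We use the same spiral, but nest infinitely many angles in one convex function of two variables.

Finite length is known under error bounds that give linear convergence [9], and for proximal minimization of a single convex function in finite dimensions [10]. It also follows from the Kurdyka–Łojasiewicz inequality for descent methods [11]. For ADMM, this approach needs further structure, such as a smooth block and a large penalty [12]. The closest result for general semialgebraic averaged maps is that of Borwein, Li and Tam [13], whose Hölder error bound argument gives a rate $O(k^{-\beta})$ for the iterates. This yields steps of order $k^{-1/2-\beta}$, a bound that is not summable for small $\beta$. We gain a factor $k^{-1/2}$, up to logarithms, from an inequality for the circulation of a semialgebraic firmly nonexpansive map around a triangle.

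The paper is organized as follows. Section 2 writes the method as a firmly nonexpansive iteration and bounds its errors by its steps. Section 3 constructs the example, and Section 4 treats semialgebraic problems. Section 5 applies both results to the splittings used for total variation denoising, and Section 6 concludes.

## 2 Preconditioned ADMM as an Inexact Method in Reduced Form

Let $X,Y,Z$ be finite-dimensional real Hilbert spaces. We consider

$$\min_{u\in X,\ p\in Y}\ F(u)+G(p)\qquad\text{subject to}\quad Au+Bp=c,\tag{2.1}$$

with $A,B$ linear and $F,G$ proper, convex and lower semicontinuous. The saddle points are the zeros of the monotone operator

$$\mathcal A(u,p,\lambda)=\big(\partial F(u)+A^*\lambda,\ \partial G(p)+B^*\lambda,\ c-Au-Bp\big).$$

We assume that one exists. As in [1], the step-size $r>0$ and the self-adjoint operators $N,L$ satisfy

$$\begin{gathered}rA^*A+\partial F\ \text{ and }\ rB^*B+\partial G\ \text{ are strongly monotone},\\ P:=N-rA^*A\ge0,\qquad Q:=L-rB^*B\ge0.\end{gathered}\tag{2.2}$$

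The method is

$$\begin{cases}u^{k+1}=(N+\partial F)^{-1}[Pu^k-A^*(\lambda^k+rBp^k-rc)],\\ p^{k+1}=(L+\partial G)^{-1}[Qp^k-B^*(\lambda^k+rAu^{k+1}-rc)],\\ \lambda^{k+1}=\lambda^k+r(Au^{k+1}+Bp^{k+1}-c).\end{cases}\tag{PADMM}$$

Its *inner errors* are the deviations from the exact ADMM updates,

$$\begin{aligned}e_u^k&=(rA^*A+\partial F)^{-1}[-A^*(\lambda^{k-1}+rBp^{k-1}-rc)]-u^k,\\ e_p^k&=(rB^*B+\partial G)^{-1}[-B^*(\lambda^{k-1}+rAu^{k}-rc)]-p^k.\end{aligned}$$

The condition of [2] reads $\sum_k(\|e_u^k\|+\|e_p^k\|)<\infty$. We denote the step length and the KKT residual by

$$s_k=\|(u^k,p^k,\lambda^k)-(u^{k-1},p^{k-1},\lambda^{k-1})\|,\qquad \operatorname{res}_k=\operatorname{dist}\big(0,\mathcal A(u^k,p^k,\lambda^k)\big).$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem, the parameters and the initial value, but not on running indices.

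We use the proximal point description of [1], reduced in the manner of [15]. Put

$$\mathcal C(u,p,\lambda)=\big(r^{-1/2}\lambda+r^{1/2}Au,\ P^{1/2}u,\ Q^{1/2}p\big),\qquad x^k=\mathcal C(u^{k+1},p^k,\lambda^k).$$

**Lemma 2.1.** *For each $x\in Z\times X\times Y$, the inclusion*

$$\mathcal C^*(x-\mathcal Cy)\in\mathcal Ay\tag{2.3}$$

*has a unique solution $y=\mathcal Sx$. The map $\mathcal S$ is Lipschitz, and $\mathcal T=\mathcal C\mathcal S$ is firmly nonexpansive. The fixed points of $\mathcal T$ are the points $\mathcal C\hat y$ with $0\in\mathcal A\hat y$, and for these $\mathcal S\mathcal C\hat y=\hat y$. Moreover,*

$$\mathcal Sx^k=(u^{k+2},p^{k+1},\lambda^{k+1}),\qquad x^{k+1}=\mathcal Tx^k.\tag{2.4}$$

*Proof.* For $x=(\xi,\mu,\chi)$ and $y=(u,p,\lambda)$, the three rows of (2.3) are equivalent to

$$\begin{aligned}p&=(L+\partial G)^{-1}[Q^{1/2}\chi-B^*(r^{1/2}\xi-rc)],\\ \lambda&=r^{1/2}\xi+r(Bp-c),\\ u&=(N+\partial F)^{-1}[P^{1/2}\mu-A^*(\lambda+rBp-rc)].\end{aligned}\tag{2.5}$$

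Both inverses are everywhere defined and Lipschitz by (2.2). Comparison with (PADMM) gives (2.4). Monotonicity of $\mathcal A$ and (2.3) give
$$\langle (x-\mathcal Tx)-(x'-\mathcal Tx'),\mathcal Tx-\mathcal Tx'\rangle\ge0,$$
which is firm nonexpansiveness. The claims on fixed points follow from (2.3) and uniqueness. □

The resulting general bound is standard, cf. [4, 5].

**Proposition 2.2.** *The iterates converge to a saddle point, and*

$$\|e_u^k\|+\|e_p^k\|+\operatorname{res}_k\le Cs_k,\qquad s_k\le C\|x^{k-2}-x^{k-3}\|=o(k^{-1/2})\qquad(k\ge3).\tag{2.6}$$

*In particular, $\sum_{k\le K}(\|e_u^k\|+\|e_p^k\|)=o(\sqrt K)$.*

*Proof.* The iterate $u^k$ is obtained by adding $P(u^{k-1}-u^k)$ to the argument of the Lipschitz map $(rA^*A+\partial F)^{-1}$ in the definition of $e_u^k$. Hence $\|e_u^k\|\le Cs_k$, and likewise for $e_p^k$. The set $\mathcal A(u^k,p^k,\lambda^k)$ contains

$$\big(rA^*B(p^k-p^{k-1})-P(u^k-u^{k-1}),\ -Q(p^k-p^{k-1}),\ -(\lambda^k-\lambda^{k-1})/r\big),$$

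so $\operatorname{res}_k\le Cs_k$.

By firm nonexpansiveness, $x^k$ converges to a fixed point, and the numbers $\|x^{k+1}-x^k\|$ are nonincreasing and square summable [16]. They are therefore $o(k^{-1/2})$. The remaining claims follow from (2.4). □

## 3 Non-Summable Errors for Feasible Preconditioners

We work in the setting of [1, Section 4]. Thus $Z=Y$, $B=-I$, $c=0$, $L=rI$ and

$$F(u)=\tfrac12\langle Su,u\rangle-\langle f_0,u\rangle,\qquad S=S^*\ge0,\qquad S+A^*A>0.$$

With $T=S+rA^*A$ and $M=S+N$, condition (2.2) says that $M$ is a *feasible preconditioner*, that is, $M=M^*\ge T$. The $p$-update is exact, and

$$e_u^k=T^{-1}(M-T)(u^k-u^{k-1}).\tag{3.1}$$

Suppose that $S$ is singular and $A$ is not surjective. We can then fix $a\in X$ and unit vectors $w_1,w_2\in Y$ with

$$Sa=0,\qquad Aa=w_1,\qquad A^*w_2=0.\tag{3.2}$$

The vectors $w_1,w_2$ are orthogonal. We write $p=p_1w_1+p_2w_2+p_\perp$ for the orthogonal decomposition, and likewise for $\lambda$.

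Let $\frac12\ge\theta_1>\theta_2>\dots$ be a positive null sequence, to be chosen later. Set $\delta_1=\frac12$ and $\delta_{j+1}=\theta_j^3\delta_j$, and define

$$G(p)=g(p)+\tfrac12\|p_\perp\|^2,\qquad g(p)=\sup_{j\ge1}\ \delta_j\big(|p_2-\theta_jp_1|-\theta_j\delta_{j+1}\big).\tag{3.3}$$

Until the proof of Theorem 3.4 we take $f_0=0$.

At scale $\delta_j$, the function $g$ acts like the constraint $p_2=\theta_jp_1$. To express this, let $G_\theta(p)$ equal $\frac12\|p_\perp\|^2$ if $p_2=\theta p_1$, and $+\infty$ otherwise. Denote the corresponding maps of Lemma 2.1 by $\mathcal S_\theta$ and $\mathcal T_\theta$. By (2.5) they are linear and depend smoothly on $\theta$, so

$$\|\mathcal S_\theta-\mathcal S_0\|+\|\mathcal T_\theta-\mathcal T_0\|\le C\theta\qquad(0\le\theta\le\tfrac12).\tag{3.4}$$

**Lemma 3.1.** *The function $G$ is finite and convex, and the origin is the only saddle point. There is $\varrho>0$ such that, for every $j$ and every $\|x\|\le\varrho\delta_j$,*

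$$\|\mathcal Sx-\mathcal S_{\theta_j}x\|+\|\mathcal Tx-\mathcal T_{\theta_j}x\|\le C\sqrt{\theta_j\delta_{j+1}\|x\|}\le C\theta_j^2\delta_j.\tag{3.5}$$

*Moreover, $\|\mathcal Tx-\mathcal T_0x\|=o(\|x\|)$ as $x\to0$.*

*Proof.* The terms in the supremum are convex and tend to zero pointwise. Thus $g$ is finite and convex, with $g\ge0=g(0)$. If $g(p)=0$, then $|p_2-\theta_jp_1|\le\theta_j\delta_{j+1}$ for all $j$, which gives first $p_2=0$ and then $p_1=0$. Since $S+A^*A>0$, the only solution of (2.1) is $(0,0)$. Each fixed term of the supremum is negative near the origin, so $g(p)=o(\|p\|)$. Hence $\partial G(0)=\{0\}$, and the only multiplier is $0$.

By (2.5), $\mathcal Sx$ and $\mathcal Tx$ are fixed linear functions of $x$ and $(rI+\partial G)^{-1}b$, where $b=r^{1/2}\xi$. It therefore suffices to compare

$$p=(rI+\partial G)^{-1}b\qquad\text{and}\qquad\bar p=(rI+\partial G_{\theta_j})^{-1}b$$

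for $\|b\|\le\min(1,r)\delta_j$. Both maps act identically on $b_\perp$, so assume $b_\perp=0$. Then

$$\bar p=s(w_1+\theta_jw_2),\qquad\bar\lambda:=b-r\bar p=t(w_2-\theta_jw_1),$$

with $|s|\le\|b\|/r\le\delta_j$ and $|t|\le\|b\|\le\delta_j$.

The $l$-th term in $g(\bar p)$ is $\delta_l(|s||\theta_j-\theta_l|-\theta_l\delta_{l+1})$. It is nonpositive for $l\le j$, and at most $\theta_j\delta_{j+1}|s|$ for $l>j$. Also, $g$ dominates the positive part of its $j$-th term. Consequently,

$$g(\bar p)\le\theta_j\delta_{j+1}|s|,\qquad g(p)\ge\langle\bar\lambda,p\rangle-\theta_j\delta_{j+1}|t|.$$

Using $\lambda:=b-rp\in\partial g(p)$ and $\langle\bar\lambda,\bar p\rangle=0$, we obtain

$$r\|p-\bar p\|^2=\langle\bar\lambda-\lambda,p-\bar p\rangle\le\langle\bar\lambda,p\rangle+g(\bar p)-g(p)\le\theta_j\delta_{j+1}(|s|+|t|).$$

This proves (3.5). Finally, if $\varrho\delta_{j+1}<\|x\|\le\varrho\delta_j$, then (3.4) and (3.5) give $\|\mathcal Tx-\mathcal T_0x\|\le C\sqrt{\theta_j}\,\|x\|$. □

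Next we identify a slow rotation in the linear models. Put

$$\hat y_1=(a,w_1,0),\qquad\hat y_2=(0,0,w_2),\qquad\nu=\langle Na,a\rangle\ge r,\qquad\gamma=\sqrt{r/\nu}.$$

The vectors $\varphi_1=\nu^{-1/2}\mathcal C\hat y_1$ and $\varphi_2=r^{1/2}\mathcal C\hat y_2$ are orthonormal. Let $\mathcal K$ be their span, split $x=x_\parallel+x_\perp$ along $\mathcal K\oplus\mathcal K^\perp$, and set

$$z(x)=\langle x,\varphi_1\rangle+\mathrm i\langle x,\varphi_2\rangle\in\mathbf C.$$

**Lemma 3.2.** *The map $\mathcal T_0$ is the identity on $\mathcal K$. It leaves $\mathcal K^\perp$ invariant and has norm at most $q$ there, for some $q\in(0,1)$. Furthermore, for $0\le\theta\le\frac12$,*

$$\mathcal S_0x_\parallel=\nu^{-1/2}\operatorname{Re}z(x)\,\hat y_1+r^{1/2}\operatorname{Im}z(x)\,\hat y_2,\tag{3.6}$$

$$|z(\mathcal T_\theta x)-e^{-\mathrm i\gamma\theta}z(x)|\le C\big(\theta\|x_\perp\|+\theta^2\|x\|\big).\tag{3.7}$$

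*Proof.* The saddle points for $G_0$ are given by $Su+A^*\lambda=0$, $Au=p$, $p_2=\lambda_1=0$ and $\lambda_\perp=p_\perp$. Testing the first equation with $u$ gives $\langle Su,u\rangle+\|p_\perp\|^2=0$. Hence the saddle points form the span of $\hat y_1,\hat y_2$. Lemma 2.1 now shows that $\mathcal K$ is the fixed space of $\mathcal T_0$ and that (3.6) holds.

A linear nonexpansive map has the same fixed vectors as its adjoint, so $\mathcal K^\perp$ is invariant. The bound $q<1$ follows from $\|\mathcal T_0x\|^2+\|x-\mathcal T_0x\|^2\le\|x\|^2$ and compactness of the unit sphere.

Let $(u,p,\lambda)=\mathcal S_\theta x$. Since $Q=0$, inclusion (2.3) says that $\lambda\in\partial G_\theta(p)$ and
$$\mathcal C^*(x-\mathcal T_\theta x)=(Su+A^*\lambda,\ 0,\ p-Au).$$
Testing with $\hat y_1$ and $\hat y_2$ gives

$$z(x-\mathcal T_\theta x)=\nu^{-1/2}\lambda_1+\mathrm i\,r^{1/2}p_2=\theta\big(-\nu^{-1/2}\lambda_2+\mathrm i\,r^{1/2}p_1\big).$$

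By (3.4) and (3.6), the last bracket equals $\mathrm i\gamma z(x)+O(\|x_\perp\|+\theta\|x\|)$. This proves (3.7). □

The next lemma shows that, at every small scale $\delta_j$, the iterates make a number of turns of order at least $1/\theta_j$.

**Lemma 3.3.** *There is an open set of initial values, containing $t\hat y_1$ for all small $t\ne0$, with the following property. If $D$ is a linear map on $X$ with $Da\neq0$, then for all large $j$ there is an integer $K_j$ with*

$$\frac1{\theta_j}\le K_j\le\frac{C}{(\delta_j\theta_j)^2},\qquad\|x^{K_j}\|\le\varrho\delta_j,\qquad\sum_{k\le K_j}\|D(u^k-u^{k-1})\|\ge\frac{\delta_j}{C\theta_j}.\tag{3.8}$$

*Proof.* We have $\|\mathcal Tx\|\le\|x\|$ and $\mathcal Tx=\mathcal T_0x+o(\|x\|)$. By Lemma 3.2, for small $\varrho_0>0$ the open set

$$\Omega=\{x:\ \|x\|<\varrho_0,\ \|x_\perp\|<|z(x)|\}$$

is invariant under $\mathcal T$, and $|z(\mathcal Tx)|\ge\frac12|z(x)|$ on $\Omega$. We take all initial values with $x^0\in\Omega$. They form an open set. For $(u^0,p^0,\lambda^0)=t\hat y_1$, the first update gives $u^1=ta$, so $x^0=t\mathcal C\hat y_1\in\Omega$ when $t\ne0$ is small.

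Write $z^k=z(x^k)$, $\theta=\theta_j$ and $\delta=\delta_j$. Since $x^k\to0$, there is a first index $m$ with $|z^m|\le\varrho\delta/2$. For large $j$ we have $m\ge1$, and hence

$$|z^m|>\varrho\delta/4,\qquad\|x^k\|\le\varrho\delta\quad(k\ge m).$$

For $k\ge m$, (3.4) and (3.5) give $\|x_\perp^{k+1}\|\le q\|x_\perp^k\|+C\theta\delta$. Thus $\|x_\perp^{m+n}\|\le C(q^n+\theta)\delta$. Summing the errors in (3.5) and (3.7) yields

$$|z^{m+n}-e^{-\mathrm i\gamma\theta n}z^m|\le C(\theta+n\theta^2)\delta.$$

By (2.4) and (3.4)–(3.6), it follows that

$$\big\|Du^{m+n+2}-\nu^{-1/2}\operatorname{Re}(e^{-\mathrm i\gamma\theta n}z^m)\,Da\big\|\le C(q^n+\theta+n\theta^2)\delta.\tag{3.9}$$

The amplitude $H=\nu^{-1/2}|z^m|\,\|Da\|$ is at least $\delta/C$. We can therefore choose $\tau\in(0,1)$, independent of $j$, such that for large $j$ the right-hand side of (3.9) is at most $H/4$ whenever $\theta^{-1}\le n\le\tau\theta^{-2}$.

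This range contains at least $1/(C\theta)$ disjoint blocks of $\lceil2\pi/(\gamma\theta)\rceil$ consecutive integers. In each block, $\operatorname{Re}(e^{-\mathrm i\gamma\theta n}z^m)/|z^m|$ takes a value at least $\frac12$ and a value at most $-\frac12$. So $Du^{m+n+2}$ varies by at least $H/2$ in each block. With $K_j=m+2+\lfloor\tau\theta^{-2}\rfloor$ we obtain

$$\sum_{k=m+3}^{K_j}\|D(u^k-u^{k-1})\|\ge\frac{\delta}{C\theta}.$$

By (2.6), this sum is at most $C\theta^{-2}m^{-1/2}$. Hence $m\le C(\delta\theta)^{-2}$, and (3.8) follows. □

**Theorem 3.4.** *In the setting of this section, let (3.2) hold and let $(\eta_K)$ be a positive null sequence. There is a convex function $G:Y\to\mathbf R$, for which the saddle point is unique, with the following property. For every $r>0$ and every feasible $M$, there is a nonempty open set of initial values on which*

$$\limsup_{K\to\infty}\frac1{\eta_K\sqrt K}\sum_{k\le K}\|u^k-u^{k-1}\|=\infty.$$

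*If $Ma\ne Ta$, then on the same set*

$$\limsup_{K\to\infty}\frac1{\eta_K\sqrt K}\sum_{k\le K}\|e_u^k\|=\infty.$$

*Proof.* Let first $f_0=0$. The number $\delta_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. We can thus choose the decreasing null sequence $(\theta_j)$ recursively so that $\eta_K\le\delta_j^3$ for all $K\ge1/\theta_j$. This choice involves neither $r$ nor $M$. By (3.8),

$$\frac1{\eta_{K_j}\sqrt{K_j}}\sum_{k\le K_j}\|D(u^k-u^{k-1})\|\ge\frac{\delta_j^2}{C\eta_{K_j}}\ge\frac1{C\delta_j}\to\infty.$$

Take $D=I$ for the first claim, and $D=T^{-1}(M-T)$ for the second, using (3.1).

For general $f_0$, put $\hat u=(S+A^*A)^{-1}f_0$ and $\hat p=\hat\lambda=A\hat u$, and use the function $p\mapsto G(p-\hat p)+\langle\hat\lambda,p\rangle$. Then $(u^k-\hat u,p^k-\hat p,\lambda^k-\hat\lambda)$ obeys the iteration just analyzed. □

The smallest instance is $X=\mathbf R$, $Y=\mathbf R^2$, $Au=(u,0)$ and $F=0$. There $T=r$, and the condition $Ma\neq Ta$ holds for every inexact preconditioner $M>r$.

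**Corollary 3.5.** *In this instance there is a convex $G:\mathbf R^2\to\mathbf R$ such that, for all $M>r>0$ and on a nonempty open set of initial values, $\sum_k|e_u^k|^s=\infty$ for every $0<s<2$.*

*Proof.* Take $\eta_K=1/\log(K+1)$. If the series converged for some $s$, which we may assume to lie in $[1,2)$, Hölder's inequality would give $\sum_{k\le K}|e_u^k|=O(K^{1-1/s})$. This contradicts Theorem 3.4. □

**Remark 3.6.** A polynomial rate for the iterates does not imply finite length. Choose $\theta_j=\delta_j^2$, so that $\delta_{j+1}=\delta_j^7$. The sums in (3.8) are then unbounded. However, for $K_j\le k<K_{j+1}$ we have $\|x^k\|\le\varrho\delta_j$ and $k\le C\delta_j^{-42}$, so $\|x^k\|=O(k^{-1/42})$.

## 4 Summable Errors for Semialgebraic Problems

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use four classical facts, see [17].

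- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers compositions, inverses, infima and convex subdifferentials.
- **(S2)** Every point in the closure of a semialgebraic set is the limit, as $s\downarrow0$, of a semialgebraic curve in that set.
- **(S3)** If $f:(0,s_0)\to\mathbf R$ is bounded and semialgebraic, then for some integer $n\geq1$ the function $f(s^n)$ agrees for small $s>0$ with a convergent power series.
- **(S4)** Let $f,h$ be continuous and semialgebraic on a compact semialgebraic set, with $h^{-1}(0)\subset f^{-1}(0)$. Then $|f|^n\le C|h|$ for some $n\ge1$.

### 4.1 A Circulation Inequality

Let $V$ be a semialgebraic map of a Euclidean space into itself that is firmly nonexpansive:

$$\langle x-x',Vx-Vx'\rangle\ge\|Vx-Vx'\|^2.\tag{4.1}$$

For a triangle $(x_1,x_2,x_3)$, with indices modulo $3$ and $v_i=Vx_i$, define

$$\omega=\sum_i\langle x_i-x_{i+1},v_i+v_{i+1}\rangle,\qquad\sigma=\sum_i\langle x_i-x_{i+1},v_i-v_{i+1}\rangle,$$

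$$\rho=\max_i\|x_i-x_{i+1}\|,\qquad\zeta=\max_i\|x_i\|,\qquad R=\max_i\|v_i\|.$$

Up to sign, $\omega/2$ is the trapezoidal rule for the circulation of $V$ around the triangle. The quantity $\sigma\ge0$ measures dissipation. We have $\omega=-\sum_i\langle x_i-x_{i+1},v_{i+2}-v\rangle$ for every vector $v$. Taking $v=0$ and $v=v_1$ gives

$$|\omega|\le3\rho R,\qquad|\omega|\le2\rho\sqrt\sigma.\tag{4.2}$$

The example of Section 3 has almost undamped rotations with a discrete set of frequencies tending to zero. For a semialgebraic map, such frequencies would have to vary along a curve. We show that monotonicity between neighbouring points of the curve then forces dissipation.

**Lemma 4.1.** *There are $C,\ell>0$ such that, for every triangle in the closed unit ball, every $\varepsilon\in(0,1]$ and every positive $\bar\rho\ge\rho$,*

$$|\omega|\le\varepsilon\bar\rho R+C\varepsilon^{-\ell}\,\frac{\sigma\zeta}{\bar\rho}.\tag{4.3}$$

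*Proof.* Let $\Sigma_\varepsilon$ be the set of triangles in the unit ball with $\rho R>0$ and $|\omega|\ge\varepsilon\rho R$. Put

$$\psi(\varepsilon)=\min\Big\{1,\ \inf_{\Sigma_\varepsilon}\frac{\sigma\zeta}{\rho^2R}\Big\},$$

with $\inf\emptyset=\infty$. We first prove that $\psi(\varepsilon)>0$.

Suppose that $\psi(\varepsilon)=0$. Since $\Sigma_\varepsilon$ is bounded, we may apply (S2) to the graph of the quotient. This gives a semialgebraic curve of triangles $(x_i(s))_i\in\Sigma_\varepsilon$ along which

$$\frac{\sigma\zeta}{\rho^2R}\to0\qquad(s\downarrow0).\tag{4.4}$$

By (S3), after a reparametrization the bounded functions $x_i,v_i,\rho,\zeta,R$ are convergent power series in $s$. Let $m$ and $m'$ be the orders of $\rho$ and $R$ at $s=0$.

Since $\rho\le2\zeta$, (4.4) gives $\sigma=o(\rho R)$. By (4.2), $\varepsilon^2R^2\le4\sigma$. Hence $R=o(\rho)$, that is, $m'\ge m+1$. The series $x_i-x_1$ have order at least $m$, and the series $v_i$ have order at least $m'$. Therefore

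$$s\,\frac{d}{ds}(x_i-x_1)=m(x_i-x_1)+o(\rho),\qquad s\,\frac{dv_i}{ds}=m'v_i+o(R).\tag{4.5}$$

For small $s$ and $|t|\le\frac12$, monotonicity gives

$$\Phi_s(t):=\sum_i\big\langle x_i(s)-x_{i+1}((1+t)s),\ v_i(s)-v_{i+1}((1+t)s)\big\rangle\ge0.$$

We have $\Phi_s(0)=\sigma$. The power series show that $x_i((1+t)s)$ and its first two $t$-derivatives are $O(\zeta(s))$, uniformly in $t$. Likewise, $v_i((1+t)s)$ and its first two $t$-derivatives are $O(R(s))$. Thus $|\Phi_s''|\le C_1\zeta R$, with $C_1$ independent of $s$. The first derivative is

$$\Phi_s'(0)=-\sum_i\Big\langle s\frac{dx_{i+1}}{ds},\,v_i-v_{i+1}\Big\rangle-\sum_i\Big\langle x_i-x_{i+1},\,s\frac{dv_{i+1}}{ds}\Big\rangle.$$

In the first sum we may replace $x_{i+1}$ by $x_{i+1}-x_1$, because $\sum_i(v_i-v_{i+1})=0$. Inserting (4.5) and the identities

$$\sum_i\langle x_{i+1}-x_1,v_i-v_{i+1}\rangle=-\frac{\omega+\sigma}2,\qquad\sum_i\langle x_i-x_{i+1},v_{i+1}\rangle=\frac{\omega-\sigma}2,$$

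and using $\sigma=o(\rho R)$, we find

$$\Phi_s'(0)=\frac{m-m'}2\,\omega+o(\rho R).$$

Hence $|\Phi_s'(0)|\ge\varepsilon\rho R/4$ for small $s$.

Let $t_0=\min\{1/4,\varepsilon/(4C_1)\}$. Choose $t$ with $|t|=t_0\rho/\zeta\le\frac12$ and with sign opposite to that of $\Phi_s'(0)$. Taylor's formula gives

$$0\le\Phi_s(t)\le\sigma-\Big(\frac{\varepsilon t_0}4-\frac{C_1t_0^2}2\Big)\frac{\rho^2R}\zeta\le\sigma-\frac{\varepsilon t_0}8\,\frac{\rho^2R}\zeta.$$

This contradicts (4.4), so $\psi>0$.

The function $\psi$ is nondecreasing, and it is semialgebraic by (S1). By (S3), there is $\ell\ge1$ with $\psi(\varepsilon)\ge\varepsilon^{\ell-1}/C$ on $(0,1]$.

To prove (4.3), we may assume $|\omega|>\varepsilon\bar\rho R$. The triangle then belongs to $\Sigma_\varepsilon$, and $3\rho>\varepsilon\bar\rho$ by (4.2). Therefore

$$|\omega|\le3\rho R\le\frac{3\sigma\zeta}{\psi(\varepsilon)\rho}\le\frac{9\sigma\zeta}{\varepsilon\psi(\varepsilon)\bar\rho}\le C\varepsilon^{-\ell}\frac{\sigma\zeta}{\bar\rho}.\qquad\square$$

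### 4.2 Finite Length and the Optimal Exponent

A long piece of an orbit that stays in a small ball has a large circulation. We estimate this circulation by cutting the piece into triangles, using the dyadic subdivision familiar from Young integration.

**Theorem 4.2.** *Let $V$ be a semialgebraic, firmly nonexpansive map on a Euclidean space that has a zero, and let $0<\kappa<2$. The iterates $x^{k+1}=x^k-\kappa Vx^k$ converge to a zero $x^*$, and the following hold.*

*(i) There is $\beta>0$ with $\|x^k-x^*\|=O(k^{-\beta})$.*

*(ii) There is $\ell'>0$ such that, for every $\beta>0$ for which the estimate in (i) holds,*

$$\|x^{k+1}-x^k\|=O\big(k^{-1-\beta}(\log k)^{\ell'}\big).$$

*In particular, $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof.* By (4.1), the map $W=I-\kappa V$ satisfies

$$\|Wx-Wx'\|^2\le\|x-x'\|^2-\kappa_0\langle x-x',Vx-Vx'\rangle,\qquad\kappa_0=\kappa(2-\kappa)\in(0,1].\tag{4.6}$$

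Convergence is the Krasnosel'skiĭ–Mann theorem [16]. After a translation, $x^*=0$. Write $v^k=Vx^k$ and $R_k=\|v^k\|$. Both $\|x^k\|$ and $R_k$ are nonincreasing. We consider only indices with $\|x^k\|\le1$, and we may assume that all $R_k>0$.

Part (i) is the argument of [13]. Let $d_k=\operatorname{dist}(x^k,V^{-1}(0))$. By (S4), (4.1) and (4.6), we have $d_{k+1}^2\le d_k^2-d_k^{2n}/C$ for some $n\ge2$. Hence $d_{k+1}^{2-2n}-d_k^{2-2n}\ge1/C$, and $d_k=O(k^{-1/(2n-2)})$. Since the distance to each zero is nonincreasing, $\|x^k\|\le2d_k$.

For (ii), let $K=2^m$ be large. Denote by $\omega(i,h)$ and $\sigma(i,h)$ the quantities belonging to the triangle $(x^i,x^{i+h},x^{i+2h})$. Telescoping (4.6) gives, for every $h\ge1$,

$$\kappa_0\sum_{i\ge K}\langle x^i-x^{i+h},v^i-v^{i+h}\rangle\le\|x^K-x^{K+h}\|^2\le4h^2R_K^2.$$

Applying this with $h$ and $2h$ yields

$$\sum_{i\ge K}\sigma(i,h)\le Ch^2R_K^2.\tag{4.7}$$

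For $i\ge K$, Lemma 4.1 with $\bar\rho=4hR_K$ gives

$$|\omega(i,h)|\le4\varepsilon hR_K^2+C\varepsilon^{-\ell}\,\frac{\sigma(i,h)\|x^K\|}{hR_K}.\tag{4.8}$$

Put $b(i,j)=\langle x^i-x^j,v^i+v^j\rangle$. Then
$$\omega(i,h)=b(i,i+h)+b(i+h,i+2h)-b(i,i+2h).$$
For $K\le n<2K$, these identities telescope to

$$\sum_{i=n}^{n+K-1}b(i,i+1)-b(n,n+K)=\sum_{h\in\{1,2,4,\dots,K/2\}}\ \sum_{l=0}^{K/(2h)-1}\omega(n+2hl,h).\tag{4.9}$$

Since $\|v^i-v^{i+1}\|\le\kappa R_i$, we have $b(i,i+1)\ge\kappa_0R_i^2$. The left-hand side of (4.9) is therefore at least $\kappa_0KR_{4K}^2-4\|x^K\|R_K$.

On the right-hand side, insert (4.8) and average over the $K$ values of $n$. For fixed $h$ and $l$, the average of $\sigma(n+2hl,h)$ is at most $Ch^2R_K^2/K$ by (4.7). Each of the $m$ values of $h$ thus contributes at most $2\varepsilon KR_K^2+C\varepsilon^{-\ell}\|x^K\|R_K$. Altogether,

$$\kappa_0KR_{4K}^2\le2\varepsilon mKR_K^2+Cm\varepsilon^{-\ell}\|x^K\|R_K.$$

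Given $\eta\in(0,1)$, choose $\varepsilon=\kappa_0\eta^2/(4m)$. Applying Young's inequality to the last term and taking square roots, we obtain

$$R_{4K}\le\eta R_K+C_\eta\,m^{\ell+1}\,\frac{\|x^K\|}K.$$

Now let $\|x^k\|=O(k^{-\beta})$ and $\eta=\frac12\,4^{-1-\beta}$. The numbers $t_n=4^{n(1+\beta)}R_{4^n}/n^{\ell+1}$ satisfy $t_{n+1}\le\frac12t_n+C$ for large $n$, so they are bounded. Since $R_k$ is nonincreasing, (ii) follows with $\ell'=\ell+1$. □

Conversely, steps of order $k^{-1-\beta}$ give $\|x^k-x^*\|=O(k^{-\beta})$ by summation. So the gain of one power of $k$ in (ii) is the largest possible.

**Corollary 4.3.** *Let (2.1) have a saddle point, let (2.2) hold, and let $\partial F$ and $\partial G$ have semialgebraic graphs, as is the case when $F$ and $G$ are semialgebraic. Then for each initial value of (PADMM) there is $\beta>0$ with*

$$s_k+\operatorname{res}_k+\|e_u^k\|+\|e_p^k\|=O(k^{-1-\beta}).$$

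*In particular, the iterates have finite length and the inner errors are summable.*

*Proof.* By (2.5) and (S1), the firmly nonexpansive map $V=I-\mathcal T$ is semialgebraic. Apply Theorem 4.2 with $\kappa=1$, decrease $\beta$ to absorb the logarithm, and use (2.6). □

No positive $\beta$ works for all such problems.

**Proposition 4.4.** *Let $X=Y=Z=\mathbf R$, $A=1$, $B=-1$, $c=0$, $F=0$ and $G(p)=p^{2n}/(2n)$ with an integer $n\ge2$. Let $r=L=1$, $N>1$ and $(u^0,p^0,\lambda^0)=(\frac14,\frac14,0)$. Then $e_u^k$ is not $O(k^{-1-\beta})$ for any $\beta>1/(2n-2)$.*

*Proof.* With $w^k=((N-1)u^k+p^k)/N$, the iteration gives, for $k\ge1$,

$$u^k=w^{k-1}-\frac{\lambda^{k-1}}N,\qquad p^k+\lambda^k=w^{k-1}+\Big(1-\frac1N\Big)\lambda^{k-1},$$

$$\lambda^k=(p^k)^{2n-1},\qquad w^k=w^{k-1}-\frac{\lambda^k}N.$$

We claim that $0<w^k\le\frac14$ and $0\le\lambda^k\le w^k$. This holds for $k=0$. If it holds for $k-1$, then $0<p^k\le2w^{k-1}$, so

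$$0<\lambda^k\le(2w^{k-1})^{2n-1}\le\tfrac12w^{k-1}\le w^k\le w^{k-1}.$$

This proves the claim. The same bounds give $(w^k)^{2-2n}-(w^{k-1})^{2-2n}\le C$. Hence

$$u^{k+1}\ge(1-1/N)\,w^k\ge k^{-1/(2n-2)}/C.$$

On the other hand, $u^k\to0$ and $e_u^k=(N-1)(u^k-u^{k-1})$. A bound $e_u^k=O(k^{-1-\beta})$ would thus give $u^k=O(k^{-\beta})$, which forces $\beta\le1/(2n-2)$. □

**Remark 4.5.** Corollary 4.3 requires no smoothness, uniqueness of solutions, strict complementarity or restriction on $r$. It applies, for example, to every ADMM splitting of a semidefinite program that has a saddle point and satisfies (2.2). Theorem 4.2 also covers the Douglas–Rachford method for two maximally monotone operators with semialgebraic graphs whose sum has a zero.

## 5 Application to Total Variation Denoising

Bredies and Sun treat the discrete isotropic $L^2$-TV and $L^1$-TV models with $n\ge1$ symmetric red-black Gauss–Seidel sweeps per iteration [1, Tables 2 and 3]. For the $L^2$ model, they estimate from experiments that the primal-dual gap decays like $1/k$. For each fixed image, the asymptotic decay is strictly faster.

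**Corollary 5.1.** *Fix an image $f$, parameters $\alpha,r>0$, a number of sweeps $n\ge1$ and an initial value. For each of the two algorithms there is $\beta>0$ such that the inner errors are $O(k^{-1-\beta})$. The same bound holds for the $L^2$-TV primal-dual gap at $(u^k,\lambda^k)$ and for the $L^1$-TV energy error at $u^k$.*

*Proof.* Both problems are semialgebraic, have saddle points and satisfy (2.2), see [1, Section 5]. By Corollary 4.3, it suffices to bound the gap and the energy error by $C\operatorname{res}_k$. In both cases $\lambda^k\in\partial G(p^k)$ for $k\ge1$.

For $L^2$-TV, this means $\|\lambda^k\|_\infty\le\alpha$ and $\langle\lambda^k,p^k\rangle=\alpha\|p^k\|_1$. The gap [1, (6.1)] equals

$$\tfrac12\|u^k-f-\operatorname{div}\lambda^k\|^2+\alpha\|\nabla u^k\|_1-\langle\lambda^k,\nabla u^k\rangle,$$

which is at most $\frac12\operatorname{res}_k^2+2\alpha\|\nabla u^k-p^k\|_1\le C\operatorname{res}_k$.

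For $L^1$-TV, we have $F=0$, and the energy is $G(Au)$ with $G$ Lipschitz. For a minimizer $u^*$,

$$G(Au^k)-G(Au^*)\le C\|Au^k-p^k\|+\langle\lambda^k,p^k-Au^k\rangle+\langle A^*\lambda^k,u^k-u^*\rangle\le C\operatorname{res}_k.\qquad\square$$

This behaviour depends on the functional. The same linear subproblem and the same inner solver can produce non-summable errors.

**Corollary 5.2.** *Consider the operators $S=0$ and $A=(I,\nabla)$ of the $L^1$-TV splitting on a grid with at least two pixels. For every positive null sequence $(\eta_K)$ there is a finite convex $G$ such that both conclusions of Theorem 3.4 hold for every $r>0$ and every fixed number of symmetric Gauss–Seidel sweeps.*

*Proof.* The operator $A$ is not surjective, so (3.2) holds with a constant image $a$. Write $T=r(I-\Delta)=D-E-E^*$, with $D$ diagonal and $E$ strictly lower triangular in the ordering of the sweep. For one sweep, $M-T=ED^{-1}E^*$. Since $E\ne0$ has nonnegative entries, $E^*a\neq0$, and hence $Ma\ne Ta$.

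The preconditioner $M_n$ for $n$ sweeps is feasible [1, Proposition 4.3] and satisfies $I-M_n^{-1}T=(I-M^{-1}T)^n$. The operator $I-M^{-1}T$ is self-adjoint in the $T$-inner product, so all its positive powers have the same kernel. Thus $M_na\ne Ta$, and Theorem 3.4 applies. □

## 6 Conclusions

We determined the decay exponents that can be guaranteed for the inner errors of preconditioned ADMM on a fixed finite-dimensional problem that has a saddle point and satisfies (2.2). The exponent is $1/2$ for general convex problems, where the summability condition of Eckstein and Bertsekas can fail. It is $1$ for semialgebraic problems, where each instance does slightly better and the condition always holds.

Several questions remain. The constants in Section 4 are not explicit, and we make no claim that they are uniform in the image size. We do not know whether the logarithm in Theorem 4.2 is needed. We have also not decided whether the kernel conditions (3.2) are necessary for non-summable errors when $F$ is quadratic.
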